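# A SHORT PROOF OF THE LIMIT THEOREM FOR THE INDUCTIVE MEAN ON METRIC TREES

Claude

*Autonomous unpublished manuscript*

### Abstract

Basrak showed that the inductive mean of independent, identically distributed, integrable observations on a binary metric tree approaches the barycenter in one of three ways. In two of them, given a finite positive variance, the error has order $n^{-1/2}$ and a normal or half-normal limit. In the third, $n$ times the error is tight. We give a short, self-contained proof under the same moment assumptions, valid on any locally finite metric tree. The half-normal case follows from one pathwise comparison with the recursion $V_n=|V_{n-1}+\xi_n|$. Neither a reduction to tripods nor the limit law for the maximum of a random walk is needed.

*Keywords:* Inductive mean; barycenter; metric tree; reflected random walk; half-normal distribution

2020 Mathematics Subject Classification: Primary 60F05; Secondary 60G50

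## 1. Introduction

Data with values on a tree cannot be added, but they can be averaged one observation at a time, by moving the current average a suitable fraction of the way towards each new point. Sturm [11] proved laws of large numbers for this inductive mean in spaces of nonpositive curvature. Basrak [2, Theorem 3] determined its fluctuations on binary metric trees and found three regimes, depending on how the distribution is balanced around its barycenter. The purpose of this note is to simplify the proof of that theorem.

A related trichotomy for the Fréchet sample mean on open books is due to Hotz *et al.* [5]; see Jaffe [7] for recent refinements. Their estimator is a function of finitely many ordinary sums. The inductive mean depends on the order of the data and is not covered by those results. We know of no proof of Basrak's theorem other than the original one.

By a *metric tree* $T$ we mean a connected graph without cycles, with at least one edge, whose edges are half-lines or segments of positive length. We assume that $T$ is locally finite, that is, finitely many edges meet at each vertex. The path between $x$ and $y$ is denoted by $[x,y]$ and its length by $d(x,y)$. For $0\le t\le1$, we write $(1-t)x+ty$ for the point of $[x,y]$ at distance $t\,d(x,y)$ from $x$.

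Let $(X_n)$ be independent and identically distributed (i.i.d.) random points of $T$ which are *integrable*, meaning that $\mathrm E\,d(x,X_1)<\infty$ for $x\in T$. A point $z\in T$ is their *barycenter* if

$$\mathrm E\big(d^2(y,X_1)-d^2(z,X_1)\big)\ge0\quad\text{for all }y\in T.\tag{1}$$

On a complete tree there is exactly one such point [11, Proposition 4.3], but we use only (1). The *variance* is $\sigma^2=\mathrm E\,d^2(z,X_1)$, and the *inductive means* are

$$\vec X_0=z,\qquad \vec X_n=\Big(1-\frac1n\Big)\vec X_{n-1}+\frac1nX_n,\quad n\ge1.$$

The choice of $\vec X_0$ is immaterial, since $\vec X_1=X_1$.

The proof in [2] has two stages. The results are first obtained on the tripod, that is, three half-lines with a common origin, using a nonassociative addition. They are then carried over to trees by restarting the process at a random time. Most of the work lies in the half-normal regime, where tail probabilities are bounded from above and from below separately. Both bounds rest on the Erdős–Kac limit law [3] for the maximum of a random walk. The lower one also requires a decomposition over a last-passage time and an independence argument.

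We retain from [2] the signed distances to the barycenter and their domination by Lindley processes. The strong law, the normal regime and the tight regime are deduced essentially as they are there. The simplification comes from two changes. First, a lower inequality, stated for tripods in [2, Lemma 1], is proved directly on the tree, which removes the tripod stage and the restart. Second, the half-normal regime is settled by the single pathwise estimate (8), which compares the mean with the walk $V_n=|V_{n-1}+\xi_n|$. Since the cosine is even, the textbook proof of the central limit theorem applies to this walk. The only limit theorems we quote are the classical strong law, the central limit theorem, and the theorems of Lévy and Slutsky.

Section 2 contains two lemmas on real random variables. In Section 3 we prove the inequalities on the tree, then the strong law, and finally the limit theorem.

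## 2. Auxiliary results on the half-line

Let $(\xi_n)$ be i.i.d. real random variables with finite mean $m$, and write $a_+=\max\{a,0\}$. The *Lindley process* $(W_n)$ and the *reflected walk* $(V_n)$ with steps $\xi_n$ are given by

$$W_0=V_0=0,\qquad W_n=(W_{n-1}+\xi_n)_+,\qquad V_n=|V_{n-1}+\xi_n|.$$

Throughout, $Z$ is a standard normal random variable.

**Lemma 1.**

(a) *If $m\le0$, then $W_n/n\to0$ almost surely (a.s.).*

(b) *If $m<0$, then $(W_n)$ is tight.*

(c) *If $m<0$ and $\mathrm E\,\xi_1^2<\infty$, then $\max_{k\le n}W_k/\sqrt n\to0$ in probability.*

*Proof.* Let $S_n=\xi_1+\dots+\xi_n$. By induction, $W_n=\max_{0\le k\le n}(S_n-S_k)$.

(a) We have $W_n\le2\max_{k\le n}|S_k-km|$, which is $o(n)$ a.s. by the strong law.

(b) Reversing the order of the steps shows that $W_n$ has the law of $\max_{0\le k\le n}S_k$. This is at most $\sup_kS_k$, which is finite a.s. by the strong law.

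(c) For $a>0$, put $U_k=(W_k-a)_+$ and $A_k=\{\max(W_{k-1},W_k)>a\}$. Since $U_k\le|U_{k-1}+\xi_k|$, and $U_{k-1}=U_k=0$ outside $A_k$,

$$U_k^2-U_{k-1}^2\le2U_{k-1}\xi_k+\xi_k^2\mathbf 1_{A_k}.$$

Sum this over $1\le k\le\min(\tau,n)$, where $\tau=\inf\{k:W_k>2a\}$. The variable $U_{k-1}\mathbf 1_{\{k\le\tau\}}$ is nonnegative, integrable and independent of $\xi_k$, so the cross terms have nonpositive mean. Hence

$$a^2\,\mathrm P\Big(\max_{k\le n}W_k>2a\Big)\le n\sup_k\mathrm E\big(\xi_k^2\mathbf 1_{A_k}\big).$$

The supremum tends to $0$ as $a\to\infty$, because $\sup_k\mathrm P(A_k)\to0$ by (b) and the $\xi_k^2$ share one integrable law. Now take $a=\varepsilon\sqrt n$ with $\varepsilon>0$ fixed. ∎

**Lemma 2.** *If $m=0$ and $\mathrm E\,\xi_1^2=\sigma^2\in(0,\infty)$, then $V_n/(\sigma\sqrt n)\xrightarrow{D}|Z|$.*

*Proof.* Put $\varphi(t)=\mathrm E\,e^{it\xi_1}$ and $\rho(t)=e^{-\sigma^2t^2/2}$, so that $\varphi(t)-\rho(t)=o(t^2)$ as $t\to0$. As the cosine is even,

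$$\mathrm E\cos(tV_k)=\mathrm E\cos(tV_{k-1}+t\xi_k)=\operatorname{Re}\big(\varphi(t)\,\mathrm E\,e^{itV_{k-1}}\big).$$

This differs from $\rho(t)\,\mathrm E\cos(tV_{k-1})$ by at most $|\varphi(t)-\rho(t)|$. Iterating, we get

$$\big|\mathrm E\cos(tV_n)-\rho(t)^n\big|\le n\,|\varphi(t)-\rho(t)|.$$

The choice $t=s/(\sigma\sqrt n)$ gives $\mathrm E\cos\big(sV_n/(\sigma\sqrt n)\big)\to e^{-s^2/2}$ for all real $s$. The left-hand side is the characteristic function of $\pm V_n/(\sigma\sqrt n)$ with an independent fair sign. Apply Lévy's continuity theorem and take absolute values. ∎

**Remark 1.** We claim no novelty for the statements of these lemmas. For the Lindley process, see [1], and for its maxima, see [6]. The reflected walk appears in Feller [4]. Ngo and Peigné [8] proved a functional version of Lemma 2 by renewal methods, for aperiodic integer steps whose negative part has a third moment.

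## 3. Metric trees

Fix a barycenter $z$. The *branches* $T_1,\dots,T_r$ are the components of $T\setminus\{z\}$. Following [2], put

$$g_j(x)=\begin{cases}d(z,x),&x\in T_j,\\-d(z,x),&x\notin T_j,\end{cases}\qquad f_j=(g_j)_+,\qquad\mu_j=\mathrm E f_j(X_1).$$

Let $m_j=\mathrm E\,g_j(X_1)=\mu_j-\sum_{i\ne j}\mu_i$.

Choose $\delta>0$ so that no vertex, except possibly $z$ itself, lies within distance $\delta$ of $z$. Paths from $z$ into the same branch cannot separate before they reach a vertex. Thus,

$$\text{if }x,y\in T_j\text{ and }d(z,x)<\delta,\text{ then }x\in[z,y]\text{ or }y\in[z,x].\tag{2}$$

In particular, the point $x\in T_j$ at distance $\varepsilon<\delta$ from $z$ satisfies $d(x,y)=|g_j(y)-\varepsilon|$ for every $y\in T$. Applied to this point, (1) reads $\varepsilon^2-2\varepsilon m_j\ge0$. Letting $\varepsilon\downarrow0$, we obtain the familiar condition (cf. [2], [5])

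$$m_j\le0,\qquad j=1,\dots,r.\tag{3}$$

**Lemma 3.** *Let $x,y\in T$, $0\le t\le1$ and $w=(1-t)x+ty$. For each $j$,*

(a) $g_j(w)\le\big((1-t)g_j(x)+tg_j(y)\big)_+$;

(b) $g_j(w)\ge(1-t)g_j(x)+tg_j(y)$, *provided that $d(z,x)<\delta$.*

*Proof.* On $[x,y]$ we have $d(z,\cdot)=d(z,c)+d(c,\cdot)$, where $c$ is the point of $[x,y]$ nearest to $z$. So $d(z,\cdot)$ is convex along $[x,y]$.

If exactly one of $x,y$ is in $T_j$, the path passes through $z$ and $g_j$ is affine along it. If neither is in $T_j$, then $g_j=-d(z,\cdot)$ is nonpositive and concave along the path. In these two cases both (a) and (b) follow. If both points are in $T_j$, then $g_j=d(z,\cdot)$ is convex along the path, which gives (a). If also $d(z,x)<\delta$, it is affine by (2), which gives (b). ∎

Write $Y_n^j=n\,g_j(\vec X_n)$, and let $(W_n^j)$ be the Lindley process with steps $g_j(X_n)$. Lemma 3(a) with $t=1/n$ says that

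$$Y_n^j\le\big(Y_{n-1}^j+g_j(X_n)\big)_+,\qquad n\ge1.\tag{4}$$

By induction, it follows that

$$Y_n^j\le W_n^j,\qquad\text{and hence}\qquad n\,d(z,\vec X_n)=\max_jY_n^j\le\max_jW_n^j.\tag{5}$$

**Theorem 1.** (Cf. [2, Theorem 2].) *If $(X_n)$ are i.i.d. integrable points of a locally finite metric tree with barycenter $z$, then $\vec X_n\to z$ a.s.*

*Proof.* Combine (3), (5) and Lemma 1(a). ∎

Consequently, there is an a.s. finite random integer $n_0$ such that $d(z,\vec X_n)<\delta$ for all $n\ge n_0$. Lemma 3(b) then gives, for every $j$,

$$Y_n^j\ge Y_{n-1}^j+g_j(X_n),\qquad n>n_0.\tag{6}$$

We use (6) only path by path, so $n_0$ need not be a stopping time.

We now leave aside the trivial case $X_1=z$ a.s. A branch with $\mu_j=0$ a.s. contains no observation, hence no inductive mean, and can be deleted. As in [2], we may therefore label the branches so that

$$\mu_1\ge\dots\ge\mu_r>0.\tag{7}$$

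By (3), $\mu_1\le\mu_2+\dots+\mu_r$, and so $r\ge2$. On a binary tree, $r=2$ corresponds to a barycenter inside an edge and $r=3$ to a barycenter at a vertex. Thus the next theorem contains [2, Theorem 3].

**Theorem 2.** *Let $(X_n)$ be i.i.d. integrable points of a locally finite metric tree, with barycenter $z$, variance $\sigma^2\in(0,\infty]$ and branches labelled as in (7).*

(i) *If $r=2$ and $\sigma^2<\infty$, then*

$$\frac{\sqrt n}{\sigma}\,g_1(\vec X_n)\xrightarrow{D}Z.$$

(ii) *If $r\ge3$, $\mu_1=\mu_2+\dots+\mu_r$ and $\sigma^2<\infty$, then*

$$\frac{\sqrt n}{\sigma}\,f_1(\vec X_n)\xrightarrow{D}|Z|,$$

*and the same holds with $g_1$ or $d(z,\cdot)$ in place of $f_1$.*

(iii) *If $\mu_1<\mu_2+\dots+\mu_r$, then $\big(n\,d(z,\vec X_n)\big)_n$ is tight.*

*Proof.* Put $Y_n=Y_n^1$ and $\xi_n=g_1(X_n)$, so that $\mathrm E\,\xi_n=m_1$ and $\mathrm E\,\xi_n^2=\sigma^2$.

(i) Here $g_2=-g_1$. Taking $j=1$ and $j=2$ in (3) and (6), we get $m_1=0$ and $Y_n=Y_{n-1}+\xi_n$ for $n>n_0$. Thus $Y_n-(\xi_1+\dots+\xi_n)$ is a.s. eventually constant. The claim follows from the central limit theorem and Slutsky's theorem.

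(ii) Here $m_1=0$, while for $j\ge2$ we have $m_j=m_1+m_j=-2\sum_{i\ne1,j}\mu_i<0$. Let $(V_n)$ be the reflected walk with steps $\xi_n$, and put

$$D_n=V_n-Y_n,\qquad H_n=\max_{j\ge2}\,\max_{k\le n}W_k^j.$$

We claim that

$$0\le D_n\le\max\{D_{n_0},\,2H_n\},\qquad n\ge n_0.\tag{8}$$

The left inequality holds for all $n\ge0$, by induction from (4), because $a_+\le|a|$.

For the right one, note first that $-Y_n\le H_n$ and $-\xi_n\le H_n$. Indeed, if $Y_n<0$, then $\vec X_n\in T_j$ for some $j\ge2$, and $-Y_n=Y_n^j\le W_n^j$ by (5). If $\xi_n<0$, then $X_n\in T_j$ for some $j\ge2$, and $-\xi_n=g_j(X_n)\le W_n^j$ by the definition of $W_n^j$.

Now let $n>n_0$. If $V_{n-1}+\xi_n\ge0$, then $V_n=V_{n-1}+\xi_n$, and (6) gives $D_n\le D_{n-1}$. Otherwise $V_n=-V_{n-1}-\xi_n\le-\xi_n$, so $D_n\le-\xi_n-Y_n\le2H_n$. Since $H_n$ is nondecreasing, (8) follows by induction.

By (8) and Lemma 1(c), $D_n/\sqrt n\to0$ in probability. Lemma 2 and Slutsky's theorem now yield

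$$\frac{\sqrt n}{\sigma}\,g_1(\vec X_n)=\frac{V_n-D_n}{\sigma\sqrt n}\xrightarrow{D}|Z|.$$

Taking positive parts and absolute values gives the statements for $f_1$ and $d(z,\cdot)$.

(iii) Here $m_j\le m_1<0$ for all $j$, so the claim follows from (5) and Lemma 1(b). ∎

The argument for (8) is a discrete relative of the usual uniqueness proof for Skorokhod's reflection problem [10]: the gap between two paths can grow only when the upper one is pushed at the boundary. Reflected limits for other walks that are pushed back from the negative half-line were obtained by Pilipenko and Povar [9]. In case (ii), the lighter branches together play the part of that half-line.
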